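# Sparse Fourier Contextual Bandits with Arbitrarily Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether sparsity can be exploited in nonparametric contextual bandits when the number of actions is unrestricted. For worst-case features, large action sets are known to carry a polynomial price. We show that this price disappears for Fourier features, which include the Mercer features of periodic Matérn kernels. For every fixed sparsity and dimension, an optimistic algorithm has regret $n^{1/2+o(1)}$ over $n$ rounds against an adaptive adversary. The bound does not depend on the number of actions, and it requires no condition on the contexts or on the spacing of the frequencies. It extends to off-the-grid oscillatory features of polynomial bandwidth, and it improves to $n^{o(1)}/\Delta$ under a gap $\Delta$. The main step is a potential inequality for sparse sums of characters, which we prove using additive combinatorics. We also prove that the factor $n^{o(1)}$ cannot be made polylogarithmic, even at sparsity two, and that the polynomial price returns at polylogarithmic sparsity.

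## 1 Introduction

A sparse nonparametric model says that the reward is a combination of a few unknown features from an infinite dictionary. One hopes that such a model is as flexible as a kernel method and as easy to learn as a small linear model. Flynn, Olkhovskaya and Rognon-Vael (2026) examined this hope for contextual bandits with $n$ rounds, $K$ actions and sparsity $s$. They found that the minimax regret is $\sqrt{Ksn}$ up to logarithmic factors, provided that $n$ is large enough relative to $K$ and $s$. The factor $\sqrt K$ is a serious obstacle. If the $i$th feature has size $i^{-\beta/2}$ and $K$ is unrestricted, their lower bound gives regret of order $n^{(\beta+2)/(2\beta+2)}$ with a single active feature. They asked which further assumptions would allow a better dependence on $K$, and suggested recovery conditions from compressed sensing.

That lower bound chooses the dictionary, and it uses one indicator feature for each action. In a kernelised problem the dictionary is fixed by the kernel. For a stationary kernel on a torus it consists of sines and cosines. These are spread over the whole domain, but this does not settle the matter, because an adversary can offer actions from a thin set on which a few sinusoids cancel everywhere except at one point. How many actions can be hidden in this way?

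We show that, for fixed sparsity, the number is subpolynomial in $n$ but larger than any power of $\log n$. In particular, sparsity alone restores the parametric regret exponent.

**Contributions.**

- For Fourier features and every fixed $s$, we prove a regret bound of $n^{1/2+o(1)}$ that is uniform in $K$ and holds for adaptively chosen contexts (Theorem 5). We prove the same for uncountable dictionaries with smooth phases, including cosine networks with polynomially large weights (Theorem 6). Both results come with gap-dependent and misspecified versions.
- We prove an analogue of the elliptical potential lemma for sparse sums of characters of a finite abelian group of order at most $N$. The dimension is replaced by $N^{o(1)}$ (Theorem 4).
- We prove that no bound of the form $\sqrt n\,\mathrm{polylog}(n)$ holds for $s=2$ (Theorem 1). We also prove that at polylogarithmic sparsity, Fourier features force nearly the exponent $(\beta+2)/(2\beta+2)$ (Theorem 2).

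The upper bounds determine the exponent of $n$. Their proof uses a compactness argument and gives no rate for the $o(1)$ term.

**Outline.** Section 2 defines the models. Section 3 states the lower bounds, and Section 4 gives the algorithm and the upper bounds. Section 5 discusses limitations. Related work, a comparison of rates and all proofs are in the appendices.

**Notation.** We write $[m]=\{1,\dots,m\}$. For a finite abelian group $G$, the group of characters is $\widehat G$. For $Q\subseteq G$, the set of sums of $m$ elements of $Q$ is $mQ$.

## 2 Problem Setting

### 2.1 Contextual Bandits

Let $\mathcal Z=[0,1]^p$. In round $t\in[n]$, an adversary who sees the past presents points $X_{t,1},\dots,X_{t,K}\in\mathcal Z$. The learner picks $A_t\in[K]$ and observes $Y_t=f^*(Z_t)+\epsilon_t$, where $Z_t=X_{t,A_t}$. Given the past, the context and the action, the noise satisfies $\mathbb E\exp(\lambda\epsilon_t)\le\exp(\lambda^2/2)$ for all $\lambda\in\mathbb R$. We define

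$$\Delta_t=\max_{a\in[K]}f^*(X_{t,a})-f^*(Z_t),\qquad R_n(f^*)=\mathbb E\sum_{t=1}^n\Delta_t .$$

A problem has *gap* $\Delta$ if, in every round, every suboptimal action is worse than the best action by at least $\Delta$. Throughout, $n\ge2$.

### 2.2 Sparse Fourier Rewards

In both of the following models, a reward function has the form $\sum_{j=1}^s w_j\phi_j$, where $\|w\|_1\le1$ and each $\phi_j$ belongs to a known dictionary.

**Countable sparsity.** Fix $\beta>1$ and $c_0\in(0,1]$. The dictionary contains $a_u\cos(2\pi\langle u,z\rangle)$ and $a_u\sin(2\pi\langle u,z\rangle)$ for $u\in\mathbb Z^p$. The amplitudes $a_u=a_{-u}$ satisfy

$$c_0(1+\|u\|_\infty)^{-\beta p/2}\le a_u\le(1+\|u\|_\infty)^{-\beta p/2}. \tag{1}$$

When the features are sorted by size, the $i$th has uniform norm of order $i^{-\beta/2}$. We call the resulting class $\mathcal F_s$.

**Uncountable sparsity.** Fix an infinitely differentiable function $\Psi:\mathbb R^p\times\mathbb R^d\to\mathbb R$. For a bandwidth $B\ge1$, the dictionary contains

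$$\phi(z,\theta)=\cos\big(B\,\Psi(z,\theta)\big),\qquad \|\theta\|_2\le1 .$$

We call the resulting class $\mathcal F_{s,B}$. The bandwidth may grow with $n$, and the active parameters may be arbitrarily close together.

### 2.3 Examples

**Periodic Matérn kernels.** The Matérn kernel of smoothness $\nu$ on the $p$-dimensional torus has trigonometric eigenfunctions and eigenvalues of order $(1+\|u\|_\infty)^{-(2\nu+p)}$. After rescaling, its Mercer features satisfy (1) with $\beta=(2\nu+p)/p$. Thus $\mathcal F_s$ is the kernelised model with countable sparsity of Flynn et al. (2026) for this kernel.

**Cosine networks and chirps.** The choice $\Psi(z,\theta)=\langle\theta,(z,1)\rangle$ gives sinusoids with continuous frequencies and phases. These are also the neurons of a single-layer network with cosine activation. Polynomial choices of $\Psi$ give chirps.

## 3 Minimax Lower Bounds

Both lower bounds use standard Gaussian noise and offer the same actions in every round. We construct $K$ points and $K$ sparse trigonometric polynomials, each of which is large at its own point and nearly zero at the others. The learner then faces a $K$-armed bandit. The proofs are in Appendix C.

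### 3.1 Constant Sparsity

**Theorem 1.** *There is $c>0$ such that, for all sufficiently large $n$, there is a finite action set on which every policy satisfies*

$$\sup_{f\in\mathcal F_2}R_n(f)\ \ge\ \sqrt n\,\exp\left(c\,\frac{(\log\log n)^2}{\log\log\log n}\right).$$

The construction places a matching vector family modulo 6 on the circle. The same instances rule out a bound of the form $\mathrm{polylog}(n)/\Delta$ for problems with gap $\Delta$.

### 3.2 Polylogarithmic Sparsity

**Theorem 2.** *For every $\delta>0$ there is $C$ such that the following holds for all sufficiently large $n$. If $s\ge(\log n)^C$, there is a finite action set on which every policy satisfies*

$$\sup_{f\in\mathcal F_s}R_n(f)\ \ge\ n^{\frac{\beta+2}{2\beta+2}-\delta}.$$

Consequently, no bound of the form $\mathrm{poly}(s)\,n^{1/2+o(1)}$ can hold uniformly in $K$. The constants in the next section must grow faster than any polynomial in $s$.

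## 4 Upper Bounds with the Optimal Exponent

### 4.1 Method

We use optimistic least squares, as in Russo and Van Roy (2013). Let $\mathcal F$ be a class of functions from $\mathcal Z$ to $[-1,1]$, and let $\mathcal F^\circ\subseteq\mathcal F$ be a smallest $1/n$-cover of it in the uniform norm. We allow misspecification. We assume only that some $f\in\mathcal F$ satisfies $\|f-f^*\|_\infty\le\zeta$, for a known $\zeta\in[0,1]$.

> **Algorithm 1.** Set $b=8\log(n|\mathcal F^\circ|)+4n(\zeta+1/n)^2$. In round $t$:
> 1. Compute $L_t(f)=\sum_{i<t}(f(Z_i)-Y_i)^2$ for each $f\in\mathcal F^\circ$.
> 2. Form $\mathcal C_t=\{f\in\mathcal F^\circ: L_t(f)\le\min_{f'\in\mathcal F^\circ}L_t(f')+b\}$.
> 3. Play an action that maximises $\max_{f\in\mathcal C_t}f(X_{t,a})$.

Its regret is governed by the following version of the eluder dimension:

$$\mathcal E_n(\mathcal F)=\sup_{z_1,\dots,z_n\in\mathcal Z}\ \sum_{t=1}^n\min\left\{1,\ \sup_{f,f'\in\mathcal F}\frac{(f(z_t)-f'(z_t))^2}{1+\sum_{i<t}(f(z_i)-f'(z_i))^2}\right\}.$$

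**Proposition 3.** *Algorithm 1 satisfies $\mathbb E\sum_{t=1}^n\Delta_t^2\le10b\,\mathcal E_n(\mathcal F)+2b+16$.*

This reduction is standard. For general dictionaries it gains little from sparsity, since $m\le n$ indicator features make $\mathcal E_n$ of order $m$ even when $s=1$. Our main technical result shows that characters behave differently.

For a finite abelian group $G$, define

$$\mathcal T_r(G)=\Big\{\sum_{l=1}^rc_l\chi_l:\ \chi_l\in\widehat G,\ c_l\in\mathbb C,\ \sum_{l=1}^r|c_l|\le1\Big\}.$$

**Theorem 4.** *For every $r\in\mathbb N$ and $\delta>0$ there is $C$ with the following property. Let $N\ge2$ be an integer, let $G$ be an abelian group with $|G|\le N$, and let $x_1,\dots,x_n\in G$ with $n\le N$. Then*

$$\sum_{t=1}^n\min\{1,\tau_t\}\le CN^\delta,\qquad\text{where}\quad\tau_t=\sup_{g\in\mathcal T_r(G)}\frac{|g(x_t)|^2}{N^{-1}+\sum_{i<t}|g(x_i)|^2}.$$

The proof is in Appendix D, and has three steps.

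First, we pass to a set $Q$ that is essentially the smallest set of small doubling containing an $N^{-o(1)}$ fraction of the sequence.

Second, we use minimality to bound the number of large Fourier coefficients of every moderate reweighting of the sequence. It follows that the corresponding characters, restricted to $Q$, lie very close to a space of dimension $N^{o(1)}$.

Third, we divide the $r$ terms of $g$ into clusters. After multiplication by a character, each cluster lies close to such a space, where the usual elliptical potential applies. Two clusters can cancel only if the quotient of their characters correlates with a reweighting of the sequence. In that case we enlarge the space and merge the clusters. This can happen at most $r-1$ times.

### 4.2 Countable Sparsity

**Theorem 5.** *For all $s,p\in\mathbb N$ and $\delta>0$ there is $C$ such that Algorithm 1 with $\mathcal F=\mathcal F_s$ satisfies*

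$$\mathbb E\sum_{t=1}^n\Delta_t^2\le Cn^\delta(1+n\zeta^2)$$

*for all $n$, all $K$ and every adversary. Hence, for fixed $s$ and $p$,*

$$R_n(f^*)\le n^{o(1)}\big(\sqrt n+n\zeta\big).$$

*If $\zeta=0$ and the problem has gap $\Delta$, then also $R_n(f^*)\le n^{o(1)}/\Delta$.*

Together with Theorem 1, this shows that for every fixed $s\ge2$ the minimax regret with unrestricted action sets is $n^{1/2+o(1)}$. The exponent depends on neither the dimension nor the smoothness.

The algorithm does not use the gap, and knowledge of the sparsity can also be removed. Choose an increasing sequence $(n_s)$ such that the first bound for $\mathcal F_s$ is at most $n^{1/s}(1+n\zeta^2)$ whenever $n\ge n_s$. Run the algorithm with the largest $s$ for which $n_s\le n$. Since the classes are nested, this policy satisfies both regret bounds for every fixed sparsity.

### 4.3 Uncountable Sparsity

**Theorem 6.** *For every $\Psi$, $s\in\mathbb N$ and $\delta>0$ there is $C$ such that Algorithm 1 with $\mathcal F=\mathcal F_{s,B}$ satisfies*

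$$\mathbb E\sum_{t=1}^n\Delta_t^2\le C(nB)^\delta(1+n\zeta^2)$$

*for all $n$, $B$ and $K$ and every adversary. If $B$ is bounded by a fixed power of $n$, both regret bounds of Theorem 5 hold.*

To prove this, we replace $\Psi$ by a Taylor polynomial on small cubes. On each cube, the features are then close to real parts of characters of a group of order $(nB)^{O(1)}$. The exponent is large, but Theorem 4 absorbs any fixed exponent. The details are in Appendix E.

## 5 Discussion

The cost of a large action set depends on more than the decay of the features. For Fourier dictionaries it is subpolynomial at every fixed sparsity, and polynomial at polylogarithmic sparsity. For these dictionaries and fixed sparsity, our results answer the questions of Flynn et al. (2026, Sections 5.2 and 5.3) about large action sets and strictly positive gaps, up to a factor $n^{o(1)}$.

### 5.1 Quantitative Bounds

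We do not know the true order of the factor $n^{o(1)}$, and our upper bounds give no numerical guarantee at a given horizon. We also do not know where, between constant and polylogarithmic sparsity, the exponent first exceeds $1/2$.

### 5.2 Computation

Algorithm 1 enumerates a cover. For $\mathcal F_s$ and fixed $s$ and $p$, this takes time $Kn^{O(sp)}$. It would be useful to remove $s$ from the exponent.

### 5.3 Other Dictionaries

The proof relies on the fact that a product of characters is a character. It does not cover sparse sums of kernel translates, ReLU networks, or Mercer bases on general domains.

## Appendix A. Related Work

### A.1 Sparse Bandits

With $m$ arbitrary features and unrestricted action sets, the minimax regret is of order $\sqrt{smn}$ up to logarithmic factors (Abbasi-Yadkori et al., 2012; Lattimore and Szepesvári, 2020). Earlier work avoids the polynomial dependence on $m$ by assuming well-conditioned random contexts (Kim and Paik, 2019; Oh et al., 2021) or by paying $\sqrt K$ (Flynn et al., 2026). Agarwal et al. (2024) use Fourier sparsity in a problem where the learner can explore the whole domain uniformly. Our adversary need not permit such exploration.

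### A.2 Eluder Dimension and Leverage Scores

Proposition 3 follows the argument of Russo and Van Roy (2013). Quantities like $\mathcal E_n$ appear, for example, in Agarwal, Jin and Zhang (2023). In Lemma 11 we borrow determinant doubling from Abbasi-Yadkori et al. (2011) and uncertainty weights from He et al. (2022).

Leverage scores of Fourier-sparse functions have been bounded for the uniform measure on an interval (Chen and Price, 2019) and for Gaussian and Laplace measures (Erdélyi et al., 2020). Those bounds are polynomial in the sparsity and free of the bandwidth, but they depend on the shape of the measure. Theorem 4 applies to arbitrary sequences of points.

### A.3 Matching Vectors and Additive Combinatorics

Theorem 1 uses the matching vector families of Grolmusz (2000). Theorem 2 uses the spheres of Behrend (1946), and spheres have also been used to build matching vectors (Dvir et al., 2011).

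The closest precedent for Theorem 4 is the upper bound on matching vector families of Bhowmick et al. (2014). For a fixed modulus, they derive a bound that is subpolynomial in the order of the group from the polynomial Freiman–Ruzsa conjecture. See Saraogi (2026) and *Low-Error Extractors* for recent improvements. These results concern exact zero patterns of inner products. We need to handle large cyclic groups, arbitrary coefficients, approximate cancellation and ordered sequences.

The idea of finding small doubling by pigeonholing over iterated sums appears in Ben-Sasson et al. (2014). We follow this step with an eigenvalue count of the kind used by Landau (1967), and we need no Freiman-type theorem.

## Appendix B. Application to Kernelised Bandits

Table 1 compares the rates when $K$ may grow with $n$. In the first row, logarithmic factors in $n$ and $K$ are suppressed.

| Features | Sparsity | Regret | Source |
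|---|---|---|---|
| Matérn | any | $\tilde O\big(n^{\frac{\beta+1}{2\beta}}\big)$ | Valko et al. (2013) |
| worst case with decay $\beta$ | $1$ | $\Omega\big(n^{\frac{\beta+2}{2\beta+2}}\big)$ | Flynn et al. (2026) |
| periodic Matérn | fixed $s\ge2$ | $n^{1/2+o(1)}$ | Theorems 1 and 5 |
| periodic Matérn | $(\log n)^{C(\delta)}$ | at least $n^{\frac{\beta+2}{2\beta+2}-\delta}$ | Theorem 2 |

*Table 1: Regret with many actions.*

For the Matérn kernel with $\nu=1/2$ on the circle, the first three exponents are $3/4$, $2/3$ and $1/2$.

Flynn et al. (2026) list their $\sqrt{Ksn}$ lower bound in a table for the Matérn kernel. That entry should be read as a statement about worst-case features with Matérn-type decay. By Theorem 5, it does not hold for the eigenbasis of the periodic kernel when $s$ is fixed and $K$ is a positive power of $n$.

## Appendix C. Proofs of the Lower Bounds

### C.1 Auxiliary Lemma

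**Lemma 7.** *Let $K\ge4$ and $z_1,\dots,z_K\in\mathcal Z$. For each $j\in[K]$, let $F_j$ be a linear combination of at most $s$ functions $\cos(2\pi\langle u,\cdot\rangle)$ or $\sin(2\pi\langle u,\cdot\rangle)$ with $\|u\|_\infty\le U$, whose coefficients have $\ell_1$ norm at most 2. Suppose that*

$$F_j(z_j)\ge\tfrac12,\qquad|F_j(z_a)|\le\tfrac1K\ \ (a\ne j),\qquad K(1+U)^{\beta p}\le c_0^2n .$$

*Then every policy on this action set has $R_n(f)\ge\sqrt{Kn}/36$ for some $f\in\mathcal F_s$. This instance has gap $\Delta=\frac14\sqrt{K/(20n)}$, and $R_n(f)\ge K/(640\Delta)$.*

*Proof.* Put $\alpha=\sqrt{K/(20n)}$. By (1), the weights of $\alpha F_j$ have $\ell_1$ norm at most $2\alpha(1+U)^{\beta p/2}/c_0\le1$. Thus $\alpha F_j\in\mathcal F_s$, and it has gap $\alpha/4$.

Let $P_j$ and $P_0$ be the laws of the interaction under the rewards $\alpha F_j$ and $0$. Let $T_a$ count the plays of action $a$, and choose $j$ with $\mathbb E_0T_j\le n/K$. Then

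$$\mathrm{KL}(P_0\|P_j)=\frac{\alpha^2}2\sum_a\mathbb E_0[T_a]F_j(z_a)^2\le\frac{\alpha^2}2\Big(\frac{4n}K+\frac n{K^2}\Big)\le\frac18 .$$

Pinsker's inequality gives $\mathbb E_jT_j\le n/K+n/4\le n/2$. The regret is therefore at least $n\alpha/8$, which implies both bounds. ∎

### C.2 Proof of Theorem 1

We use the following theorem of Grolmusz (2000), in the form used by Dvir and Gopi (2016). There is $c'>0$ such that, for all large $h$ and for $K=\lfloor\exp(c'\log^2h/\log\log h)\rfloor$, there are vectors $u_1,\dots,u_K,v_1,\dots,v_K\in\mathbb Z_6^h$ with

$$\langle u_j,v_j\rangle=0,\qquad\langle u_j,v_a\rangle\in\{1,3,4\}\quad(a\ne j).$$

The function

$$P(k)=\sin\frac{2\pi(2-2k)}6+\sin\frac{2\pi(2+k)}6$$

satisfies $P(0)=\sqrt3$ and $P(1)=P(3)=P(4)=0$.

Let $M=60(h+1)K$. For $y,v\in\mathbb Z_6^{h+1}$, with entries represented in $\{0,\dots,5\}$, define

$$u(y)=\sum_{l=0}^hy_lM^l,\qquad z(v)=\frac16\sum_{l=0}^hv_lM^{-l}\in[0,1].$$

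In the product $u(y)z(v)=\frac16\sum_{l,l'}y_lv_{l'}M^{l-l'}$, the terms with $l>l'$ are integers. The terms with $l<l'$ sum to at most $25(h+1)/(6(M-1))\le1/(4\pi K)$. Hence $u(y)z(v)$ is within $1/(4\pi K)$ of $\langle y,v\rangle/6$ modulo 1.

We use only the first coordinate of $\mathcal Z$. Let $z_a=z((v_a,1))$ and

$$F_j(z)=\sin\big(2\pi\,u((-2u_j,2))\,z\big)+\sin\big(2\pi\,u((u_j,2))\,z\big).$$

Then $|F_j(z_a)-P(\langle u_j,v_a\rangle)|\le1/K$, and the frequencies are at most $U=M^{h+1}$.

Take $h=\lceil\sqrt{\log n}\rceil$. Both $\log K$ and $\log U$ are $o(\log n)$, so Lemma 7 applies with $s=2$ for large $n$. Finally, $\log K$ is of order $(\log\log n)^2/\log\log\log n$. ∎

### C.3 Proof of Theorem 2

Fix $k\in\mathbb N$. Let $h$ be a large multiple of $p$, and put $q=h^k$ and $M=4h^2q$. The squared Euclidean norm takes at most $hq^2$ values on $\{0,\dots,q-1\}^h$. Hence there is a subset $\mathcal V$ of constant norm whose size $K$ satisfies $q^h/(hq^2)\le K\le q^h$.

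**Embedding.** Split the $h$ coordinates into $p$ equal blocks. For $y\in\{0,\dots,h-1\}^h$ and $v\in\mathcal V$, define $u(y)\in\mathbb Z^p$ and $z(v)\in\mathcal Z$ by applying

$$y\mapsto\sum_{l=1}^{h/p}y_lM^{l-1},\qquad v\mapsto\sum_{l=1}^{h/p}v_lM^{-l}$$

to each block. Expanding the products as before gives

$$\langle u(y),z(v')-z(v)\rangle\equiv\frac{\langle y,v'-v\rangle}M+e\pmod1,\qquad|e|\le\frac{h^2q}{M(M-1)}\le\frac1{2M}.$$

Also $|\langle y,v'-v\rangle|\le M/4$. So if $\langle y,v'-v\rangle\ne0$, the left side is at distance at least $1/(2M)$ from $\mathbb Z$.

**Rewards.** Write $v\in\mathcal V$ in base $h$ as $v=\sum_{i=0}^{k-1}h^iy^{(i)}$, with $y^{(i)}\in\{0,\dots,h-1\}^h$. With $L=\lceil M^2\log K\rceil$, define

$$F_v(z)=\prod_{i=0}^{k-1}\cos^{2L}\big(\pi\langle u(y^{(i)}),z-z(v)\rangle\big).$$

Clearly $F_v(z(v))=1$. If $v'\in\mathcal V$ differs from $v$, then $\langle v,v'-v\rangle<0$, because the two vectors have equal norm. Thus $\langle y^{(i)},v'-v\rangle\ne0$ for some $i$. Since $\cos^2(\pi x)\le e^{-\pi^2x^2}$ for $|x|\le1/2$,

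$$0\le F_v(z(v'))\le\exp\big(-L\pi^2/(4M^2)\big)\le1/K .$$

By the binomial theorem, $F_v$ is a convex combination of at most $(2L+1)^k$ functions $\cos(2\pi\langle u,z-z(v)\rangle)$ with $\|u\|_\infty\le U:=kLM^{h/p}$. It is therefore a combination of at most $2(2L+1)^k=h^{O(k^2)}$ sines and cosines, with coefficients of $\ell_1$ norm at most $\sqrt2$.

**Parameters.** As $h\to\infty$, we have $\log K\sim kh\log h$ and $p\log(1+U)\sim(k+2)h\log h$. Put $A=k+\beta(k+2)+1$, and let $h$ be the largest multiple of $p$ with $Ah\log h\le\log n$. For large $n$, Lemma 7 applies with sparsity $(\log n)^{O(k^2)}$ and $K=n^{k/A+o(1)}$. Since $k/A\to1/(1+\beta)$ as $k\to\infty$, a large enough $k$ proves the theorem. ∎

## Appendix D. Proof of Theorem 4

We use two standard results about finite nonempty subsets of an abelian group (Tao and Vu, 2006, Chapters 2 and 6).

- **Balog–Szemerédi–Gowers.** There is an absolute constant $C_0$ such that the following holds for $L\ge2$. If $x_1+x_2=x_3+x_4$ has at least $|X|^3/L$ solutions in $X$, then some $Y\subseteq X$ has $|Y|\ge L^{-C_0}|X|$ and $|Y+Y|\le L^{C_0}|Y|$.
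- **Plünnecke.** If $|Q+Q|\le L|Q|$, then $|mQ|\le L^m|Q|$ for all $m\in\mathbb N$.

For a complex measure $\rho$ on $G$, we write

$$\widehat\rho(\chi)=\sum_x\rho(x)\chi(x),\qquad\mathrm{Spec}_\gamma(\rho)=\{\chi\in\widehat G:|\widehat\rho(\chi)|\ge\gamma\}.$$

### D.1 Reduction to a Single Round

Fix $r$. An *instance* consists of $N$, $G$ and $x_1,\dots,x_n$ as in the theorem, where we allow any $n\ge1$. Its *score* is $n\min\{1,\tau_1,\dots,\tau_n\}$. Let $\Gamma(N)\le N$ be the largest score for a given $N$.

Deleting terms from the sequence cannot decrease $\tau_t$ for the terms that remain. Keeping only the $k$ terms with the largest values shows that the $k$th largest value of $\min\{1,\tau_t\}$ is at most $\Gamma(N)/k$. Hence

$$\sum_t\min\{1,\tau_t\}\le\Gamma(N)(1+\log N),$$

and it suffices to prove that $\Gamma(N)\le N^{o(1)}$.

Suppose that this fails. Then there are $c>0$ and a sequence of instances, with $N\to\infty$, whose scores are at least $N^{2c}$. From now on, every object is chosen separately for each instance, except for $r$, $c$ and constants that are called fixed. We write $a\lessapprox b$ if $a\le N^{o(1)}b$ along the sequence. We discard finitely many instances whenever necessary. Let $\mu$ be the empirical distribution of $x_1,\dots,x_n$.

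### D.2 Auxiliary Lemmas

The first lemma finds a smallest approximate group that carries a substantial part of the sequence.

**Lemma 8.** *After passing to a subsequence of instances and deleting terms from each, we may assume that the scores are at least $N^c$ and that there are sets $Q\subseteq G$ with the following properties.*

1. *Every $x_t$ lies in $Q$, and $|Q+Q|\lessapprox|Q|$.*
2. *Any sets $Y\subseteq G$ with $\mu(Y)\gtrapprox1$ and $|Y+Y|\lessapprox|Y|$ satisfy $|Y|\gtrapprox|Q|$.*

*Proof.* For $j\in\mathbb N$, let

$$\sigma_j(N)=\min\big\{\log_N|Y|:\ \mu(Y)\ge N^{-1/j},\ |Y+Y|\le N^{1/j}|Y|\big\}.$$

The set $Y=G$ is admissible, so $\sigma_j(N)\in[0,1]$. It is nondecreasing in $j$. By a diagonal argument, we may assume that $\sigma_j(N)$ converges to a limit $\sigma_j$ for each $j$. Let $\sigma=\lim_j\sigma_j$. Choose $j(N)\to\infty$ so slowly that $\sigma_{j(N)}(N)\to\sigma$, and let $Q$ attain this minimum. Then

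$$|Q|=N^{\sigma+o(1)},\qquad\mu(Q)\gtrapprox1,\qquad|Q+Q|\lessapprox|Q|.$$

Sets $Y$ as in property 2 are eventually admissible for each fixed $j$. Thus $\liminf\log_N|Y|\ge\sigma_j$ for all $j$, which proves property 2.

Now delete the terms outside $Q$. This multiplies $n$ by $\mu(Q)\gtrapprox1$, so the score is eventually at least $N^c$. The new empirical distribution is at most $\mu/\mu(Q)$, so property 2 is preserved. ∎

In particular, $n\ge N^c$. Call a probability measure $\rho$ *dominated* if $\rho\le\Lambda\mu$ pointwise for some $\Lambda\lessapprox1$. Such a measure is supported on $Q$. The next lemma uses minimality to count its large Fourier coefficients.

**Lemma 9.** *If $\rho$ is dominated and $1\ge\gamma\gtrapprox1$, then $|\mathrm{Spec}_\gamma(\rho)|\lessapprox|G|/|Q|$.*

*Proof.* Let $\tilde\rho(x)=\rho(-x)$, and let $\lambda_k$ be the $k$-fold convolution of $\rho*\tilde\rho$. It is symmetric and its Fourier transform is nonnegative. Therefore

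$$M_k:=\max_x\lambda_k(x)=\lambda_k(0)=\frac1{|G|}\sum_\chi|\widehat\rho(\chi)|^{2k}\in[1/N,1]. \tag{2}$$

Choose integers $J\to\infty$ so slowly that $\gamma^{4^J}\gtrapprox1$, and put $L=N^{1/J}\lessapprox1$. By the pigeonhole principle, some $k\in\{1,4,\dots,4^{J-1}\}$ has $M_{4k}\ge M_k/L$. Write $\lambda=\lambda_k$ and $M=M_k$, and define

$$X=\{x:\lambda(x)\ge M/(8L)\}.$$

Then $X=-X$ and $|X|\le8L/M$.

In the convolution $\lambda^{*4}(0)=M_{4k}$, replace the four factors by $\lambda1_X$ one at a time. Each replacement loses at most $M/(8L)$, because the other factors have mass at most 1. Hence $(\lambda1_X)^{*4}(0)\ge M/(2L)$. Since $\lambda\le M$ and $X=-X$, the number $E$ of solutions of $x_1+x_2=x_3+x_4$ in $X$ satisfies

$$|X|^3\ge E\ge\frac1{2LM^3}.$$

It follows that $|X|\gtrapprox1/M$ and $E\gtrapprox|X|^3$. The Balog–Szemerédi–Gowers theorem gives $Y\subseteq X$ with $|Y|\gtrapprox1/M$ and $|Y+Y|\lessapprox|Y|$.

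By the definition of $X$, we have $\lambda(Y)\gtrapprox1$. The measure $\lambda$ is an average of translates of $\rho$, so some translate $Y'$ of $Y$ has $\rho(Y')\gtrapprox1$. Domination gives $\mu(Y')\gtrapprox1$. Lemma 8 now yields $|Q|\lessapprox|Y'|\lessapprox1/M$. Finally, (2) gives

$$|\mathrm{Spec}_\gamma(\rho)|\le\gamma^{-2k}|G|M\lessapprox|G|/|Q|.\qquad∎$$

For $\Sigma\subseteq\widehat G$, let $\mathrm{rk}_\eta(\Sigma)$ be the least dimension of a subspace of $\mathbb C^Q$ that approximates every $\chi\in\Sigma$ to within $\eta$, uniformly on $Q$. This quantity is subadditive under unions. Multiplying approximants shows that

$$\mathrm{rk}_{3\eta}(\Sigma\Sigma')\le\mathrm{rk}_\eta(\Sigma)\,\mathrm{rk}_\eta(\Sigma')\qquad(\eta\le1),$$

where $\Sigma\Sigma'$ is the set of pairwise products. Call $\Sigma$ *compressible* if $\mathrm{rk}_{N^{-A}}(\Sigma)\lessapprox1$ for every fixed $A>0$. Unions and products of a fixed number of compressible sets are compressible.

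**Lemma 10.** *If $\rho$ is dominated and $1\ge\gamma\gtrapprox1$, then $\mathrm{Spec}_\gamma(\rho)$ is compressible.*

*Proof.* Fix $A>0$. Choose positive numbers $a\to0$ so slowly that $\gamma\ge N^{-a}$ and $|Q+Q|\le N^{a^2}|Q|$. Put

$$m=\lceil(A+1)/a\rceil,\qquad T=(m+1)Q,\qquad S=\mathrm{Spec}_{N^{-2a}}(\rho).$$

Since $a^2(m+1)\to0$, Plünnecke's inequality gives $|T|\lessapprox|Q|$. Lemma 9 gives $|S|\lessapprox|G|/|Q|$.

Let $\Pi$ be the orthogonal projection of $\ell_2(G)$ onto the span of $S$, and let $H=1_T\Pi1_T$, regarded as an operator on $\ell_2(T)$. Then $0\preceq H\preceq I$ and

$$\mathrm{tr}\,H=|T||S|/|G|\lessapprox1.$$

Let $P$ be the projection onto the eigenvectors of $H$ with eigenvalue at least $1/2$. Its rank is at most $2\,\mathrm{tr}\,H\lessapprox1$, and $I-P\preceq2(I-H)$.

For $x\in Q$, let $q_x(y)=\rho^{*m}(y-x)$. This function is supported on $T$, and $\widehat{q_x}(\chi)=\chi(x)\widehat\rho(\chi)^m$. By Parseval's identity,

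$$\|q_x-Pq_x\|_2^2\le2\langle q_x,(I-H)q_x\rangle=\frac2{|G|}\sum_{\chi\notin S}|\widehat\rho(\chi)|^{2m}\le2N^{-4am}.$$

For $\chi\in\mathrm{Spec}_\gamma(\rho)$, the Cauchy–Schwarz inequality then gives

$$\Big|\chi(x)-\widehat\rho(\chi)^{-m}\sum_{y\in T}(Pq_x)(y)\chi(y)\Big|\le N^{am}\sqrt{2N}\,N^{-2am}\le N^{-A}.$$

As a function of $x$, the subtracted term lies in the span of the functions $x\mapsto\sum_yq_x(y)\overline{v(y)}$, where $v$ ranges over an orthonormal basis of the range of $P$. This space does not depend on $\chi$, and its dimension is $\lessapprox1$. ∎

The last lemma shows that modulated copies of a small space cannot cancel each other, unless the quotient of two modulations lies in a compressible set.

**Lemma 11.** *Let $W\subseteq\mathbb C^Q$ be a subspace of dimension $1\le D\lessapprox1$. Then there are a compressible set $\mathcal R\subseteq\widehat G$ that is closed under conjugation, a number $\Lambda\lessapprox1$, and a set of at most $n/(2r)$ exceptional rounds, with the following property.*

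*Let $k\le r$, let $h_1,\dots,h_k\in W$, and let $\psi_1,\dots,\psi_k\in\widehat G$ satisfy $\psi_b\overline{\psi_{b'}}\notin\mathcal R$ whenever $b\ne b'$. Then in every round $t$ that is not exceptional,*

$$\sum_b|h_b(x_t)|^2\le\frac\Lambda n\left(\sum_{i<t}\Big|\sum_b\psi_b(x_i)h_b(x_i)\Big|^2+N^{-2}\sum_b\|h_b\|_{\ell_2(Q)}^2\right). \tag{3}$$

*Proof.* Put $L=4D\log_2N$ and $\kappa=2rL/n$. Since $n\ge N^c$, we may assume that $\kappa\le1$.

**Weights.** Define norms on $W$, leverages and weights recursively by

$$\|h\|_{(t)}^2=N^{-2}\|h\|^2_{\ell_2(Q)}+\sum_{i<t}\omega_i|h(x_i)|^2,\qquad\ell_t=\sup_{h\in W\setminus\{0\}}\frac{|h(x_t)|^2}{\|h\|_{(t)}^2},\qquad\omega_t=\min\{1,\kappa/\ell_t\},$$

with $\omega_t=1$ if $\ell_t=0$. Let $V_t$ be the matrix of $\|\cdot\|_{(t)}^2$ in an $\ell_2(Q)$-orthonormal basis of $W$. Then $N^{-2}I\preceq V_t\preceq(N+1)I$ and $\det V_{t+1}=(1+\omega_t\ell_t)\det V_t$. Therefore

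$$\sum_{t=1}^n\log_2(1+\omega_t\ell_t)\le L. \tag{4}$$

Call round $t$ exceptional if $\ell_t>\kappa$. Each such round contributes $\log_2(1+\kappa)\ge\kappa$ to (4), so there are at most $L/\kappa=n/(2r)$ of them.

**Checkpoints.** Round 1 is a checkpoint. Each later checkpoint is the first round at which $\det V_t$ exceeds twice its value at the previous checkpoint. By (4), there are at most $L+1$ checkpoints.

Let $t'\le t$ be the latest checkpoint. Then $V_t\succeq V_{t'}$ and $\det V_t\le2\det V_{t'}$, which together imply $V_t\preceq2V_{t'}$. If $t$ is not exceptional, it follows that

$$|h(x_t)|^2\le2\kappa\|h\|_{(t')}^2\qquad(h\in W). \tag{5}$$

**The set $\mathcal R$.** For each checkpoint $t'$, choose a basis $e_1,\dots,e_D$ of $W$ that is orthonormal for $\|\cdot\|_{(t')}$. For $a,a'\in[D]$, consider the complex measure

$$\xi(x)=\sum_{i<t':\,x_i=x}\omega_i\,e_a(x_i)\overline{e_{a'}(x_i)}.$$

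Its total variation is at most 1, by the Cauchy–Schwarz inequality. For $i<t'$ we have $\omega_i|e_a(x_i)|^2\le\omega_i\ell_i\|e_a\|_{(i)}^2\le\kappa$. Hence $|\xi|\le\kappa n\mu=2rL\mu$ pointwise.

Let $\mathcal R$ be the union of $\mathrm{Spec}_{1/(2rD)}(\xi)$ over these measures, of which there are at most $(L+1)D^2$. Exchanging $a$ and $a'$ conjugates $\xi$, so $\mathcal R$ is closed under conjugation.

To see that $\mathcal R$ is compressible, split each $\xi$ into the positive and negative parts of its real and imaginary parts. Put $\gamma=1/(8rD)$. For every $\chi\in\mathcal R$, one such part $\xi'$ has $|\widehat{\xi'}(\chi)|\ge\gamma$. The mass of $\xi'$ then lies in $[\gamma,1]$. Its normalisation $\rho$ therefore satisfies $\rho\le(2rL/\gamma)\mu$ and $\chi\in\mathrm{Spec}_\gamma(\rho)$.

Thus $\mathcal R$ is covered by at most $4(L+1)D^2\lessapprox1$ spectra of probability measures that obey a common domination bound. Given a fixed $A$, choose in each instance the measure whose spectrum has the largest value of $\mathrm{rk}_{N^{-A}}$, taking $\mu$ if there is none. Lemma 10 applies to this choice. Subadditivity then gives $\mathrm{rk}_{N^{-A}}(\mathcal R)\lessapprox1$.

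**The inequality.** Let $\chi\notin\mathcal R$ and $h,h'\in W$. Expanding in the basis for the checkpoint $t'$, and bounding the $\ell_1$ norm of each coefficient vector by $\sqrt D$ times its $\ell_2$ norm, gives

$$\Big|\sum_{i<t'}\omega_i\chi(x_i)h(x_i)\overline{h'(x_i)}\Big|\le\frac1{2r}\|h\|_{(t')}\|h'\|_{(t')}.$$

We apply this to the cross terms of the square below, and obtain

$$\begin{aligned}\sum_{i<t'}\omega_i\Big|\sum_b\psi_b(x_i)h_b(x_i)\Big|^2+N^{-2}\sum_b\|h_b\|^2_{\ell_2(Q)}&\ge\sum_b\|h_b\|_{(t')}^2-\frac1{2r}\Big(\sum_b\|h_b\|_{(t')}\Big)^2\\&\ge\frac12\sum_b\|h_b\|_{(t')}^2.\end{aligned}$$

Since $\omega_i\le1$ and $t'\le t$, this and (5) prove (3) with $\Lambda=4\kappa n=8rL$. ∎

### D.3 Completing the Proof

Let $\Sigma_0$ contain only the trivial character. For $j=0,\dots,r-1$, suppose that $\Sigma_j$ is compressible, is closed under conjugation and contains the trivial character. The set $\Sigma_j^r$ of $r$-fold products is then compressible. Choose a space $W_j$ of dimension $\lessapprox1$ that approximates every element of $\Sigma_j^r$ to within $1/N$ on $Q$. Apply Lemma 11 to $W_j$ to obtain $\mathcal R_j$ and $\Lambda_j$, and set $\Sigma_{j+1}=\Sigma_j\cup\mathcal R_j$. This set has the same three properties.

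Let $\Lambda=\max_j\Lambda_j\lessapprox1$. At most $n/2$ rounds are exceptional for some $j$, so we can fix a round $t$ that is exceptional for none. We will show that $n\tau_t\lessapprox1$.

Take any $g=\sum_{l=1}^rc_l\chi_l\in\mathcal T_r(G)$. For $j=0,\dots,r$, form a graph on $[r]$ by joining $l$ and $l'$ whenever $\chi_l\overline{\chi_{l'}}\in\Sigma_j$. These graphs are nested, and each has between 1 and $r$ components. Hence, for some $j\le r-1$, graphs $j$ and $j+1$ have the same components $I_1,\dots,I_k$.

For each $b\in[k]$, let $\psi_b$ be one of the characters $\chi_l$ with $l\in I_b$. Two facts follow.

- If $b\ne b'$, then $\psi_b\overline{\psi_{b'}}\notin\mathcal R_j$, because graph $j+1$ has no edge between different components.
- If $l\in I_b$, then $\chi_l\overline{\psi_b}\in\Sigma_j^r$, by multiplying along a path in graph $j$.

In the sum $\sum_{l\in I_b}c_l\chi_l\overline{\psi_b}$, replace each character by its approximant in $W_j$, and call the result $h_b$. Put $\tilde g=\sum_b\psi_bh_b$. On $Q$ we have $|g-\tilde g|\le1/N$ and $\sum_b\|h_b\|_\infty\le2$. Write $S_t=\sum_{i<t}|g(x_i)|^2$. Since $n\le N$ and $|Q|\le N$,

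$$\sum_{i<t}|\tilde g(x_i)|^2\le2S_t+\frac2N,\qquad N^{-2}\sum_b\|h_b\|^2_{\ell_2(Q)}\le\frac4N.$$

Inequality (3) now gives

$$|g(x_t)|^2\le\frac2{N^2}+2r\sum_b|h_b(x_t)|^2\le\frac2{N^2}+\frac{2r\Lambda}n\Big(2S_t+\frac6N\Big)\le\frac{2+12r\Lambda}n\Big(S_t+\frac1N\Big).$$

Neither $t$ nor $\Lambda$ depends on $g$. Hence $n\tau_t\le2+12r\Lambda\lessapprox1$, which contradicts the fact that the score is at least $N^c$. ∎

## Appendix E. Proofs of the Regret Upper Bounds

### E.1 Proof of Proposition 3

Put $\zeta'=\zeta+1/n$, and choose $f^\circ\in\mathcal F^\circ$ with $\|f^\circ-f^*\|_\infty\le\zeta'$. For $f\in\mathcal F^\circ$, write $h_i=f(Z_i)-f^\circ(Z_i)$ and $e_i=f^*(Z_i)-f^\circ(Z_i)$. Then

$$L_t(f)-L_t(f^\circ)=\sum_{i<t}\big(h_i^2-2h_ie_i-2h_i\epsilon_i\big).$$

The process $\exp\big(\sum_{i<t}(h_i\epsilon_i/4-h_i^2/32)\big)$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/n$,

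$$2\sum_{i<t}h_i\epsilon_i\le\frac14\sum_{i<t}h_i^2+8\log(n|\mathcal F^\circ|)$$

for all $t$ and all $f\in\mathcal F^\circ$. Also $2|h_ie_i|\le h_i^2/4+4\zeta'^2$. On this event, therefore,

$$L_t(f)-L_t(f^\circ)\ge\frac12\sum_{i<t}h_i^2-b.$$

It follows that $f^\circ\in\mathcal C_t$, and that every $f\in\mathcal C_t$ has $\sum_{i<t}h_i^2\le4b$.

Let $f_t\in\mathcal C_t$ attain the maximum in step 3. Optimism gives $\Delta_t\le f_t(Z_t)-f^\circ(Z_t)+2\zeta'$. Let $\varrho_t$ be the inner supremum in the definition of $\mathcal E_n$, evaluated along $Z_1,\dots,Z_n$. Since $b\ge1$,

$$(f_t(Z_t)-f^\circ(Z_t))^2\le\min\{4,(1+4b)\varrho_t\}\le5b\min\{1,\varrho_t\}.$$

Thus $\sum_t\Delta_t^2\le10b\,\mathcal E_n+8n\zeta'^2\le10b\,\mathcal E_n+2b$. Since $\Delta_t\le4$ always, the complementary event contributes at most 16 to the expectation. ∎

### E.2 Auxiliary Lemma

**Lemma 12.** *Let $\mathcal F$ be the class of $s$-sparse combinations of a dictionary, with $\|w\|_1\le1$. Suppose that $\mathcal Z$ is partitioned into $J$ cells, and that each cell has a map $\iota$ into an abelian group of order at most $N$, where $N\ge n$. Suppose also that, on each cell, every feature is within $c/n$ of $\mathrm{Re}(a\,\chi\circ\iota)$ for some character $\chi$ and some $a\in\mathbb C$ with $|a|\le1$. Then, for every $\delta>0$,*

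$$\mathcal E_n(\mathcal F)\le C(s,c,\delta)\,JN^\delta.$$

*Proof.* Fix $z_1,\dots,z_n$ and a cell with group $G$. For the points in this cell, put $x_t=\iota(z_t)$, and define $\tau_t$ along this subsequence with $r=4s$.

Let $h=f-f'$ with $f,f'\in\mathcal F$. Some $g\in\mathcal T_{4s}(G)$ satisfies $|h-2g\circ\iota|\le2c/n$ on the cell. For its points, we therefore have

$$h(z_t)^2\le8|g(x_t)|^2+\frac{8c^2}{n^2},\qquad|g(x_i)|^2\le\frac12h(z_i)^2+\frac{2c^2}{n^2}.$$

By the definition of $\tau_t$,

$$\frac{h(z_t)^2}{1+\sum_{i<t}h(z_i)^2}\le8(1+2c^2)\tau_t+\frac{8c^2}{n^2}.$$

Take the supremum over $h$, truncate at 1, and apply Theorem 4 in each cell. ∎

### E.3 Proof of Theorem 5

By (1), features with $\|u\|_\infty>n^2$ have uniform norm at most $1/n$. For them we take $a=0$ in Lemma 12.

For the remaining features, let $M=n^3$, $G=\mathbb Z_M^p$ and $\iota(z)=\lfloor Mz\rfloor\bmod M$, with the floor taken in each coordinate. Each such feature is within $2\pi p/n$ of $\mathrm{Re}\big(a\,e^{2\pi\mathrm i\langle u,\iota(z)\rangle/M}\big)$ for some $|a|\le1$. Lemma 12, with one cell and $N=n^{3p}$, gives $\mathcal E_n(\mathcal F_s)\le Cn^{\delta/2}$.

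Discarding very high frequencies and discretising the weights shows that $\log|\mathcal F^\circ|\le C\log n$, with $C$ depending on $s$ and $p$. Hence $b\le C(\log n+n\zeta^2)$, and Proposition 3 gives the bound on $\mathbb E\sum_t\Delta_t^2$.

The two regret bounds follow from $R_n\le(n\,\mathbb E\sum_t\Delta_t^2)^{1/2}$ and, under a gap, from $\Delta_t\le\Delta_t^2/\Delta$. ∎

### E.4 Proof of Theorem 6

Let $M=\lceil nB\rceil$, and fix an integer $k\ge4p/\delta$. Partition $\mathcal Z$ into $J=\lceil M^{1/k}\rceil^p$ cubes of side at most $M^{-1/k}$. Implicit constants below depend only on $\Psi$ and $k$.

On a cube with centre $z_0$, let $m(z)\in[-1,1]^D$ list the monomials in $z-z_0$ of degree less than $k$. The number $D$ depends only on $p$ and $k$. The derivatives of $\Psi$ are bounded on compact sets, so Taylor's theorem gives

$$B\Psi(z,\theta)=2\pi\langle v(\theta),m(z)\rangle+O(B/M),\qquad\|v(\theta)\|_\infty=O(B),$$

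uniformly over the cube and over $\|\theta\|_2\le1$. Rounding both vectors down to multiples of $1/M$ adds an error of $O(B/M)$. Since $B/M\le1/n$,

$$\phi(z,\theta)=\mathrm{Re}\,\exp\left(\frac{2\pi\mathrm i\,\langle\lfloor Mv(\theta)\rfloor,\lfloor Mm(z)\rfloor\rangle}{M^2}\right)+O(1/n).$$

Lemma 12 therefore applies with $G=\mathbb Z_{M^2}^D$, $\iota(z)=\lfloor Mm(z)\rfloor\bmod M^2$ and $N=M^{2D}$. Using it with exponent $\delta/(8D)$ gives

$$\mathcal E_n(\mathcal F_{s,B})\le CM^{p/k}M^{\delta/4}\le CM^{\delta/2}.$$

The features are $O(B)$-Lipschitz in $\theta$, so $\log|\mathcal F^\circ|\le C\log(nB)$. Proposition 3 now gives the bound on $\mathbb E\sum_t\Delta_t^2$, and the regret bounds follow as in Section E.3. ∎
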